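# The Data and Query Complexity of Misspecified Optimization Without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** For smooth objectives, an unknown parameter can be learned during optimization with no loss in the rate of convergence. We determine what happens when the objective is only Lipschitz. The goal is a $(\delta,\epsilon)$-Goldstein stationary point of the correctly specified objective on $\mathbb R^d$. For every compact set of parameters that the data leave plausible, we characterize the number of model queries required. The task is impossible if the diameter of the set exceeds a multiple of $\delta\epsilon$. Below a smaller multiple, the complexity is a soft covering number of the set at resolution $\Theta(\delta\epsilon/\sqrt d)$, up to logarithms and a dimension-free polynomial factor. When $m$ parameters are learned from $n$ samples, this number is
$$\Big(1+\Theta\Big(\frac{d}{m\,n\,\delta^2\epsilon^2}\Big)\Big)^{m/2}.$$
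As a consequence, the correctly specified rate is retained exactly when $n\gtrsim(\delta\epsilon)^{-2}(1+d(\delta\epsilon)^{2/m})$, up to logarithms. With one unknown scalar and the least possible order of data, the optimal dependence on the dimension is $\sqrt d$, whereas every estimate-then-optimize method needs $e^{\Omega(d)}$ queries. The characterization extends to $T$-level compositional problems, up to an additional factor polynomial in $d$, $1/\delta$, and $1/\epsilon$.

**Keywords:** stochastic optimization · misspecification · nonsmooth optimization · compositional optimization · oracle complexity

## 1. Introduction

Optimization models usually contain parameters that must be estimated. Consider
$$\min_{x\in\mathbb R^d}F(x;\theta^*),\tag{1.1}$$
where the model $F(x;\theta)$ can be simulated at any pair $(x,\theta)$, but $\theta^*$ is known only through data. Solving (1.1) consumes two resources: *samples*, which inform us about $\theta^*$, and *queries* to the model.

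Yang, Fang, and Shanbhag (2024) study (1.1) when $F$ is a nested expectation and $\theta^*$ solves a strongly convex learning problem. They show that simultaneous learning and optimization retains the rates of the correctly specified problem. They close by asking whether the framework survives weaker smoothness and convexity, and richer learning models.

Their analysis assumes that gradients are Lipschitz in $\theta$, so that a good estimate gives a good gradient. If only the *values* of $F$ are Lipschitz, a stationary point for an accurate estimate need not be stationary for $\theta^*$. Three questions then arise.

(i) *Degradation.* How much data is needed to retain the correctly specified rate?

(ii) *Substitution.* If less data is available, can more queries compensate, and how many are needed?

(iii) *Architecture.* Is anything lost by estimating first and optimizing afterward?

We answer all three by solving a more general problem. We allow an arbitrary learning procedure and assume only that it confines $\theta^*$ to a known compact set $\mathcal U$ in a metric space.

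### 1.1. Motivating Applications

(A) *Newsvendor problems.* Suppose demand is discrete with an unknown location parameter, and orders follow a piecewise linear rule with coefficients $x$. The cost is nonconvex in $x$, and its kinks move with the parameter. Mean-semideviation criteria add nested expectations.

(B) *Markov decision processes.* The Bellman residual of a value function contains a maximum over actions. A small change in the estimated rewards can change the maximizing action, so the gradient jumps while the residual barely moves.

In both cases, values are Lipschitz on bounded sets, but gradients need not be continuous in the parameter. These examples motivate our function class. Our lower bounds are worst-case statements about that class.

### 1.2. Related Work

**1.2.1. Related Work on Misspecification.** Coupled learning and optimization schemes were developed by Jiang and Shanbhag (2016), Ho-Nguyen and Kılınç-Karzan (2019), Yang et al. (2024), and Ahmadi and Yazdandoost Hamedani (2025). Their guarantees rely on convexity of the misspecified objectives or on regularity of their gradients.

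**1.2.2. Nonsmooth Nonconvex Optimization.** Zhang et al. (2020) began the complexity theory of the stationarity notion of Goldstein (1977). With a known parameter, the dimension-free complexity is $\Theta(\delta^{-1}\epsilon^{-3})$ (Cutkosky et al. 2023; see also Kornowski 2026). Liu et al. (2024) give gradient-free methods for two-level problems, and Pougkakiotis and Kalogerias (2025) allow inexact function values. In our setting, standard Gaussian smoothing at a plug-in estimate tolerates a parameter error of order $\delta\epsilon/\sqrt d$. This calls for about $d/(\delta\epsilon)^2$ samples.

**1.2.3. Approximately Convex Optimization.** The closest results concern a convex function observed through one uniformly perturbed copy (Belloni et al. 2015, Singer and Vondrák 2015). Risteski and Li (2016) locate the largest perturbation compatible with polynomially many queries. Our lower bound borrows from this literature the idea of hiding a direction behind a radial function.

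**1.2.4. Novelty.** In (1.1), an algorithm can choose among a whole family of perturbed copies, and we identify how the geometry of that family determines the complexity. The main work is in the upper bound. We certify stationarity for all parameters in a ball while querying only its center. We then combine such tests through a single descent sequence.

### 1.3. Gaps, Contributions, and Outline

To our knowledge, no matching bounds relating data and queries were available for (1.1) under Lipschitz continuity alone. Let $\rho$ be the metric on parameters. For $t>0$, define the *soft covering number*
$$\Psi(t)=\Big[\max_{\nu}\min_{\theta\in\mathcal U}\int e^{-t\rho(\theta,\theta')^2}\,d\nu(\theta')\Big]^{-1},\qquad\text{and put}\quad\beta=\frac{d}{\delta^2\epsilon^2},\tag{1.2}$$
where $\nu$ ranges over probability measures on $\mathcal U$.

(i) *An additive bound.* If $N$ balls of radius about $\delta\epsilon/\sqrt d$ cover $\mathcal U$, then $\tilde O(\delta^{-1}\epsilon^{-3}+N\epsilon^{-2})$ queries suffice (Theorem 2.1).

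(ii) *A characterization for every uncertainty set.* The query complexity is $\Psi(\Theta(\beta))$, up to logarithms and a factor polynomial in $1/\delta$ and $1/\epsilon$ (Theorem 3.1). This is our main result.

(iii) *Multilevel problems.* The same quantity governs $T$-level compositions (Theorem 4.1).

(iv) *Data requirements.* For strongly convex learning, we obtain the tradeoff between samples and queries, the threshold for no degradation, and an exponential separation from estimate-then-optimize (Theorem 5.1 and Corollary 5.1).

**1.3.1. Organization and Notation.** Sections 2–5 treat (i)–(iv), and Section 6 concludes. All proofs are in the appendices.

Throughout, $\delta,\epsilon\in(0,1/5]$. We write $\mathbb B(x,r)$ for a closed ball and $\Pi$ for Euclidean projection. The letters $c,C$ denote positive universal constants that may change between occurrences. The notation $\tilde O(Y)$ hides a power of $\ln Y$. A point $x$ is *stationary for $\theta$* if
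$$\operatorname{dist}\Big(0,\ \operatorname{conv}\bigcup_{y\in\mathbb B(x,\delta)}\partial_xF(y;\theta)\Big)\le\epsilon,$$
where $\partial_x$ is the Clarke subdifferential.

## 2. A Basic Algorithm

Let $(\Theta,\rho)$ be a metric space. We access the model as follows.

**Sampling oracle (SO).** Given $(x,\theta)\in\mathbb R^d\times\Theta$, the SO uses fresh randomness to return an unbiased estimate of $F(x;\theta)$ with variance at most one, and a vector $\gamma$ with $\mathbb E\|\gamma\|^2\le1$. Whenever $F(\cdot;\theta)$ is differentiable at $x$, we have $\mathbb E\gamma=\nabla_xF(x;\theta)$.

**Assumption 2.1.** *For all arguments, $|F(x;\theta)-F(x';\theta')|\le\|x-x'\|+\rho(\theta,\theta')$. Moreover, $F(0;\theta^*)-\inf_xF(x;\theta^*)\le1$.*

**Assumption 2.2.** *The parameter $\theta^*$ lies in a known compact set $\mathcal U\subset\Theta$ of diameter at most $\delta\epsilon/400$.*

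The unit constants are normalizations. Theorem 3.1(c) shows that the diameter condition is necessary up to its constant.

We work with the Gaussian smoothings
$$H_\theta(x)=\mathbb E\,F(x+\tau u;\theta),\qquad u\sim N(0,I_d),\qquad\tau=\frac{\delta}{2\big(\sqrt d+\sqrt{2\ln(20/\epsilon)}\big)}.$$
A *test for $(\theta,\eta)$ with error $\zeta$* takes a point $x$ and returns either "pass" or a point $x'$. For each $\theta'$ with $\rho(\theta,\theta')\le\eta$, the following must hold with probability at least $1-\zeta$:

- **(T1)** If it returns $x'$, then $H_\theta(x')\le H_\theta(x)-\delta\epsilon/100$.
- **(T2)** If it passes, then $x$ is stationary for $\theta'$.

The decrease in (T1) exceeds the possible disagreement between the models in $\mathcal U$. Thus any plausible parameter can supply a descent step for the true objective, even if its gradients are unrelated to the true gradients. To avoid testing every parameter after every step, we use the reweighting method of Clarkson (1995).

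**Algorithm 1 (Common Descent)**

**Input:** Balls $\mathbb B(\theta_i,\eta_i)$, $i\le N$, that cover $\mathcal U$, with $\theta_i\in\mathcal U$ and a test for each ball.

Set $Z=\lceil400/(\delta\epsilon)\rceil$, $R=\lceil20\ln(100N)\rceil$, and $b=\lceil100\ln(100(Z+R))\rceil$. Run all tests with error $\zeta=0.01/(b(Z+R)+RN)$. Start with $x=0$ and weights $W_i=1$.

**for** $k=1,\dots,R$ **do**

1. Draw $i$ with probability proportional to $W_i$, and run test $i$ at $x$. If it returns $x'$, move to $x'$. Repeat until $b$ consecutive tests pass.
2. Set $x_k=x$. Run all $N$ tests at $x_k$ without moving. Double the weight of each test that does not pass.

**end for**

**Output:** $x_k$ for a uniformly random $k$. If the number of moves reaches $Z$, stop early and output $x$.

Our test is one epoch of the online-to-nonconvex conversion of Cutkosky et al. (2023), with the source of gradients left open.

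**Algorithm 2 (Test at $x$)**

Set $K=\lceil C\epsilon^{-2}\ln(6/\zeta)\rceil$, $a=\delta/(4K)$, $y_0=x$, and $w_1=0$.

**for** $t=1,\dots,K$ **do**

Obtain $\gamma_t=\mathrm{Slope}(y_{t-1},w_t)$ and update
$$y_t=y_{t-1}+aw_t,\qquad w_{t+1}=\Pi_{\mathbb B(0,1)}\big[w_t-\gamma_t/\sqrt K\big].$$

**end for**

**Output:** "Pass" if $\|K^{-1}\sum_t\gamma_t\|\le\epsilon/2$, and $y_K$ otherwise.

In the basic scheme, $\mathrm{Slope}(y,w)$ is the SO's gradient at $(y+Uaw+\tau u,\theta)$, where $U$ is uniform on $[0,1]$. In all our algorithms, oracle gradients of norm greater than $M=1000/\epsilon$ are replaced by zero.

### 2.1. Convergence Rates

**Theorem 2.1 (Fine Covers).** *Suppose Assumptions 2.1 and 2.2 hold, and $N$ balls of radius $\epsilon\tau/5$ with centers in $\mathcal U$ cover $\mathcal U$. With probability at least $4/5$, the basic scheme returns a point that is stationary for $\theta^*$. It uses*
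$$\tilde O\big(\delta^{-1}\epsilon^{-3}+N\epsilon^{-2}\big)$$
*queries.*

The second term disappears if the guarantee is averaged over the parameter.

**Theorem 2.2 (Random Parameters).** *Fix a model satisfying Assumptions 2.1 and 2.2 for every $\theta^*\in\mathcal U$. Suppose $\theta^*$ is drawn from a distribution $\pi$ on $\mathcal U$ from which we can sample. Then $\tilde O(\delta^{-1}\epsilon^{-3})$ queries give a point that is stationary for $\theta^*$ with probability at least $0.9$.*

The proofs are in Appendix A.

**Remark 2.1.** The distribution $\pi$ may be a posterior. The guarantees in the rest of the paper, like those of Yang et al. (2024), must hold for every model and every true parameter.

## 3. Optimal Schemes for General Uncertainty Sets

A fine cover is wasteful when $\mathcal U$ has high dimension. We therefore construct a test for any radius $\eta\le\delta\epsilon/400$. Its cost is about $\epsilon^{-C}e^{C\beta\eta^2}$, with no further dependence on $d$.

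Write $H=H_\theta$ and $h=\max\{20\eta/\epsilon,\tau\}$. The gradient of $H$ may now be far from the true smoothed gradient, but its increments over distance $h$ remain reliable. A *chart at $y$* is a function $\hat D$ on $\mathbb B(0,h)$ such that
$$|\hat D(z)-(H(y+z)-H(y))|\le\epsilon h/100\qquad\text{for all }\|z\|\le h.$$
Appendix B shows how to compute charts.

For a known function $P$, *local search on $H+P$* repeats the following step. Compute a chart at the current point $y$. If some $z\in\mathbb B(0,h)$ satisfies
$$\hat D(z)+P(y+z)-P(y)\le-\epsilon h/20,$$
move to $y+z$. Otherwise, stop.

Local search on $H$ already gives a test, but it may take $\delta/h$ steps, and this can be of order $\sqrt d$. To remove that factor, we use short local searches to produce reliable slopes for Algorithm 2. The construction is a computational form of the approximate mean value theorem (Zagrodny 1988).

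**Algorithm 3 ($\mathrm{Slope}(y,w)$ by Local Search)**

1. Set $e=w/\|w\|$, or any unit vector if $w=0$. Set $\ell=2000h/\epsilon^2$ and $\lambda=\epsilon/(10h)$.
2. Draw $z_0=y+Uaw$, and let $I=[z_0,z_0+\ell e]$.
3. Compute $\hat\sigma\in[-1,1]$ within $\epsilon/100$ of $\sigma=(H(z_0+\ell e)-H(z_0))/\ell$. Put $\sigma_0=\hat\sigma-\epsilon/25$.
4. Starting from $z_0$, run local search on $H+P$, using at most $2\cdot10^5\epsilon^{-3}$ charts, where
$$P(z)=-\sigma_0\,e^\top(z-z_0)+\tfrac\lambda2\operatorname{dist}(z,I)^2.$$
5. At the final point $\bar z$, output $\Pi_{\mathbb B(0,2)}[-\nabla P(\bar z)]$.

### 3.1. Convergence Rates and Lower Bounds

Let $Q^*(\mathcal U)$ be the least $Q$ for which some randomized scheme, using at most $Q$ queries, returns a point stationary for $\theta^*$ with probability at least $2/3$. The guarantee must hold for every $\theta^*\in\mathcal U$, every model satisfying Assumption 2.1, and every SO.

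**Theorem 3.1 (Query Complexity of Misspecification).** *Let $d\ge1$, and let $\mathcal U$ be any nonempty compact subset of a metric space.*

*(a) If $\operatorname{diam}\mathcal U\le\delta\epsilon/400$, then*
$$Q^*(\mathcal U)\le\tilde O\big(\delta^{-1}\epsilon^{-C}\,\Psi(C\beta)\big).$$

*(b) For every $\mathcal U$,*
$$Q^*(\mathcal U)\ge\frac{\Psi(\beta/512)}{240\,\epsilon^2}.$$
*With exact values and subgradients, at least $\Psi(\beta/512)/12$ queries are still required. Both bounds hold even if $F(\cdot;\theta^*)$ is convex.*

*(c) If $\operatorname{diam}\mathcal U\ge5\delta\epsilon$, then $Q^*(\mathcal U)=\infty$.*

To interpret $\Psi$, let $N(\eta)$ be the least number of balls of radius $\eta$, centered in $\mathcal U$, that cover $\mathcal U$.

**Proposition 3.1.** *For every $t>0$,*
$$\ln\Psi(t)\le\inf_{\eta>0}\{\ln N(\eta)+t\eta^2\}\le19\ln(2\Psi(t)).$$

The proofs are in Appendix B.

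**Remark 3.1.** The logarithm of the complexity balances two costs. The term $\ln N(\eta)$ pays for trying different parameter values, and $\beta\eta^2$ pays for tolerating the remaining error. No convexity or finite dimensionality of the learning problem is involved.

For example, let $\mathcal U$ consist of the 1-Lipschitz curves on $[0,1]$ bounded by a small $r$, with the uniform metric. This could be a confidence band for the error in a demand curve. The classical estimate $\ln N(\eta)\asymp1/\eta$ for $\eta\le r/4$ gives $1+\ln\Psi(\beta)\asymp1+\min\{\beta r^2,\beta^{1/3}\}$.

## 4. Multilevel Misspecified Compositional Optimization

We now consider
$$F(\cdot;\theta)=f^{(1)}(\cdot;\theta)\circ\cdots\circ f^{(T)}(\cdot;\theta),\qquad f^{(j)}=\mathbb E\big[f^{(j)}_{\omega_j}\big],$$
where only the individual layers can be sampled. Unbiased gradients of $F$ are unavailable.

**Assumption 4.1.** *Each $f^{(j)}(\cdot;\theta)$ is $L$-Lipschitz, with $L\ge1$. The oracle returns independent unbiased samples of its value with variance at most $V\ge1$.*

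**Theorem 4.1 (Multilevel Problems).** *Fix $T$, $L$, and $V$. Under Assumptions 2.1, 2.2, and 4.1, a point stationary for $\theta^*$ can be found with probability at least $4/5$ from*
$$\tilde O\big((d/(\delta\epsilon))^{C}\,\Psi(C\beta)\big)$$
*sampled layer values. Conversely, $\Psi(\beta/512)/12$ queries are necessary, even with exact layer values and subgradients.*

The proof is in Appendix C. The depth $T$ enters only through the hidden constant.

## 5. Data Requirements

We return to the learning model of Yang et al. (2024).

**Assumption 5.1.** *The set $\Theta\subset\mathbb R^m$ is closed and convex, and $\rho$ is Euclidean. The parameter $\theta^*$ minimizes a 1-strongly convex function $\varphi$ on $\Theta$. A learning sample is an unbiased stochastic gradient of $\varphi$ at a chosen point, with second moment at most one.*

Let $Q^*(n)$ be the least number of SO queries that guarantees success with probability $2/3$, given $n\ge1$ learning samples. The worst case is over all instances satisfying Assumptions 2.1 and 5.1 in dimensions $d$ and $m$. Samples and queries may be interleaved in any way. Define $Q^{\rm ETO}(n)$ likewise for schemes that first compute an estimate $\hat\theta$ from the samples and then query only $F(\cdot;\hat\theta)$.

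**Theorem 5.1 (Samples Versus Queries).** *If $n\le c(\delta\epsilon)^{-2}$, then $Q^*(n)=\infty$. If $n\ge C(\delta\epsilon)^{-2}$, the following hold.*

*(a) For all $d$ and $m$,*
$$c\,\epsilon^{-2}\Big(1+\frac{c\beta}{mn}\Big)^{m/2}\le Q^*(n)\le\tilde O\Big(\delta^{-1}\epsilon^{-C}\Big(1+\frac{C\beta}{mn}\Big)^{m/2}\Big).$$

*(b) For fixed $m$,*
$$\Omega\big(\epsilon^{-2}(1+\beta/n)^{m/2}\big)\le Q^*(n)\le\tilde O\big(\delta^{-1}\epsilon^{-3}+\epsilon^{-2}(1+\beta/n)^{m/2}\big).$$

*(c) For all $d$ and $m$,*
$$c\,\epsilon^{-2}e^{c\beta/n}\le Q^{\rm ETO}(n)\le\tilde O\big(\delta^{-1}\epsilon^{-C}e^{C\beta/n}\big).$$

**Corollary 5.1 (Threshold for No Degradation).** *Uniformly in $d$ and $m$, and up to powers of $\ln(1/(\delta\epsilon))$, the number of samples necessary and sufficient to retain the rate $\tilde O(\delta^{-1}\epsilon^{-3})$ is*
$$\frac{1+d\,(\delta\epsilon)^{2/m}}{\delta^2\epsilon^2}.$$
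*For estimate-then-optimize schemes, it is $d/(\delta^2\epsilon^2)$.*

The proofs are in Appendix D.

**Remark 5.1.** Fix $\delta$ and $\epsilon$, and let $d$ grow.

- For fixed $m$, the least total cost $n+Q$ is $\tilde\Theta(d^{m/(m+2)})$. One unknown scalar therefore turns a dimension-free problem into one of complexity $\tilde\Theta(d^{1/3})$.
- For $m=1$ and $n=\lceil C(\delta\epsilon)^{-2}\rceil$, the optimal number of queries is $\tilde\Theta(\sqrt d)$. Estimate-then-optimize needs $e^{\Omega(d)}$.
- For $m\ge\ln d$, a constant number of samples suffices if queries are unlimited. With polynomially many queries, $\Theta(d/\ln d)$ samples are necessary and sufficient.

## 6. Concluding Remarks

Without smoothness, misspecification can degrade the rate, and its cost is governed by one geometric quantity attached to the set of plausible parameters. Attaining that cost in general requires querying the model at many parameter values.

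Our results have three limitations. First, the constants inside $\Psi$ differ between the upper and lower bounds, and we have not optimized the power of $1/\epsilon$ in Theorem 3.1(a). Second, the upper bound does not cover diameters between $\delta\epsilon/400$ and $5\delta\epsilon$. Third, we count oracle calls. The basic scheme is computationally efficient given its cover, but the general scheme searches its charts exhaustively. Whether that search can be made efficient remains open.

## Appendix A. Proofs for Section 2

Each $H_\theta$ is smooth and 1-Lipschitz, with
$$\nabla H_\theta(x)=\mathbb E\nabla_xF(x+\tau u;\theta)=\tau^{-1}\mathbb E[F(x+\tau u;\theta)u].$$
Taking inner products with unit vectors in the last expression gives the second of the bounds
$$|H_\theta-H_{\theta'}|\le\rho(\theta,\theta'),\qquad\|\nabla H_\theta-\nabla H_{\theta'}\|\le\rho(\theta,\theta')/\tau.\tag{A.1}$$
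The first is immediate. Truncation at $M$ changes the mean of an oracle gradient by at most $1/M=\epsilon/1000$.

**Lemma A.1.** *If $x$ is not stationary for $\theta'$, there is a unit vector $v$ such that $v^\top\nabla H_{\theta'}\le-0.9\epsilon$ on $\mathbb B(x,\delta/2)$.*

*Proof.* By separation, some unit $v$ satisfies $v^\top\nabla_xF(\cdot;\theta')\le-\epsilon$ almost everywhere on $\mathbb B(x,\delta)$. Gaussian concentration gives $p:=\mathbb P(\tau\|u\|>\delta/2)\le\epsilon/20$. Hence $v^\top\nabla H_{\theta'}\le-\epsilon(1-p)+p\le-0.9\epsilon$ on the smaller ball. ∎

**Lemma A.2.** *Write $H=H_\theta$. Suppose each call $\gamma=\mathrm{Slope}(y,w)$ in Algorithm 2 satisfies the following, conditionally on the past:*

- *(S1) $\|\gamma\|\le M$ and $\mathbb E\|\gamma\|^2\le4$.*
- *(S2) $\mathbb E\gamma^\top w\ge(H(y+aw)-H(y))/a-\epsilon/10$.*
- *(S3) If $\rho(\theta,\theta')\le\eta$ and $x$ is not stationary for $\theta'$, then $\mathbb E\gamma^\top v\le-0.6\epsilon$, with $v$ from Lemma A.1.*

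*Then Algorithm 2 is a test for $(\theta,\eta)$ with error $\zeta$.*

*Proof.* We use the inequality of Freedman (1975). An average of $K$ martingale differences, bounded by $B$ and with conditional variances at most $S$, exceeds $r$ in absolute value with probability at most $2\exp(-Kr^2/(2S+2Br/3))$.

Apply it to the centered versions of $\gamma_t^\top w_t$ and $\gamma_t^\top v$ with $(B,S,r)=(2M,4,\epsilon/40)$. Apply it also to the centered version of $\|\gamma_t\|^2$ with $(B,S,r)=(M^2,4M^2,1)$. If the constant in $K$ is large, all three deviations are at most $r$ with probability at least $1-\zeta$. Work on this event, and write $\bar\gamma=K^{-1}\sum_t\gamma_t$.

If $x$ is not stationary for $\theta'$, then $\bar\gamma^\top v\le-0.575\epsilon$, so the test does not pass. This proves (T2).

For any $\|w\|\le1$, expanding $\|w_{t+1}-w\|^2$ and summing gives
$$\sum_t\gamma_t^\top(w_t-w)\le\frac{\sqrt K}2+\frac{\sum_t\|\gamma_t\|^2}{2\sqrt K}\le3\sqrt K\le\frac{K\epsilon}{40}.$$
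If the test does not pass, take $w=-\bar\gamma/\|\bar\gamma\|$. Summing (S2) yields
$$\frac{H(y_K)-H(x)}{aK}\le-\frac\epsilon2+\frac\epsilon{40}+\frac\epsilon{40}+\frac\epsilon{10}=-0.35\epsilon.$$
Since $aK=\delta/4$, (T1) follows. ∎

**Lemma A.3.** *Under Assumptions 2.1 and 2.2, Algorithm 1 succeeds with probability at least $4/5$. If test $i$ costs $q_i$ queries, the total cost is at most $b(Z+R)\max_iq_i+R\sum_iq_i$.*

*Proof.* Divide step 1 into attempts, each ending with a move or with $b$ consecutive passes. There are at most $Z+R$ attempts, which gives the cost bound.

Choose $i^*$ with $\theta^*\in\mathbb B(\theta_{i^*},\eta_{i^*})$. With probability at least $0.99$, every test satisfies (T1), and every run of test $i^*$ satisfies (T2) for $\theta^*$. By (A.1), each move then decreases $H_{\theta^*}$ by at least
$$\delta\epsilon/100-2\operatorname{diam}\mathcal U\ge\delta\epsilon/200.$$
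Because $H_{\theta^*}(0)-\inf H_{\theta^*}\le1+\tau\sqrt d<2$, the algorithm does not stop early.

Given the current point and weights, let $\chi$ be the probability that a randomly drawn test does not pass. An attempt with $\chi>0.01$ ends in $b$ passes with probability at most $0.99^b\le0.01/(Z+R)$. Thus, with probability at least $0.99$, every execution of step 2 begins with $\chi\le0.01$.

Step 2 multiplies the total weight by $1+\chi$ in conditional expectation. The expected final weight, restricted to the event just described, is therefore at most $N(1.01)^R$. By Markov's inequality, outside a further event of probability $0.01$,
$$\sum_iW_i\le100N(1.01)^R\le2^{R/10}.$$
Test $i^*$ then passes in at least nine tenths of the rounds. The success probability is at least $0.97\cdot0.9>4/5$. ∎

**Proof of Theorem 2.1.** The basic slope satisfies (S1). Its mean is within $\epsilon/1000$ of $\int_0^1\nabla H(y+saw)\,ds$, which gives (S2). The segment of integration lies in $\mathbb B(x,\delta/4)$. For $\eta=\epsilon\tau/5$, Lemma A.1 and (A.1) give $\mathbb E\gamma^\top v\le(-0.9+0.2+0.001)\epsilon$, which is (S3). Apply Lemmas A.2 and A.3 with $q_i=K$. ∎

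**Proof of Theorem 2.2.** Run step 1 once, with $R=N=1$ in the definitions of $b$ and $\zeta$. Draw each tested parameter from $\pi$, use the basic test with $\eta=0$, and output the final point $x$.

As in Lemma A.3, with probability at least $0.98$ the run ends at a point with $\chi\le0.01$. By (T2),
$$\chi\ge(1-\zeta)\,\pi\{\theta:x\text{ is not stationary for }\theta\}.$$
The run is independent of $\theta^*$, so it succeeds with probability at least $0.98^2>0.9$. It uses at most $b(Z+1)K$ queries. ∎

## Appendix B. Proofs for Section 3

### B.1. Computing Charts

We reuse Gaussian samples at nearby centers by reweighting, as in Bubeck et al. (2019) and Carmon et al. (2023). To avoid a factor of $d$, we first restrict to an active subspace (Constantine 2015).

**Lemma B.1.** *Let $s=h/\tau$. A chart can be computed with probability at least $1-\zeta$ from $C\epsilon^{-C}e^{3s^2}\ln(2/\zeta)$ queries.*

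*Proof.* Put $\kappa=\epsilon/100$. Let $\gamma$ be the truncated oracle gradient at $y+\tau u$, and define
$$L_z(u)=\exp\big(u^\top z/\tau-\|z\|^2/(2\tau^2)\big).$$
For $\|z\|\le h$, a Gaussian change of measure gives
$$\mathbb EL_z=1,\qquad\mathbb EL_z^2\le e^{s^2},\qquad\|\mathbb E[L_z\gamma]-\nabla H(y+z)\|\le\kappa/10.$$

*The subspace.* Let $\Sigma=\mathbb E\gamma\gamma^\top$. Draw $k$ independent copies of $\gamma$, with span $\mathcal V$ and empirical second-moment matrix $\hat\Sigma$. The bounded differences inequality gives
$$\|\hat\Sigma-\Sigma\|_F\le M^2\big(1+\sqrt{2\ln(2/\zeta)}\big)/\sqrt k$$
with probability at least $1-\zeta/2$. Choose $k=O(\epsilon^{-8}e^{2s^2}\ln(2/\zeta))$ so that the right side is at most $\kappa^2e^{-s^2}/25$.

For a unit vector $v\perp\mathcal V$, we have $v^\top\hat\Sigma v=0$. By Cauchy–Schwarz, for all $\|z\|\le h$,
$$|v^\top\nabla H(y+z)|\le\big(e^{s^2}v^\top\Sigma v\big)^{1/2}+\kappa/10\le0.3\kappa.$$
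Consequently, $|H(y+z)-H(y+\Pi_{\mathcal V}z)|\le0.3\kappa h$.

*The estimates.* Take a $(\kappa h/5)$-net of $\mathcal V\cap\mathbb B(0,h)$ with at most $(11/\kappa)^k$ points. For a net point $z$, the variable $L_{Uz}(u)\,z^\top\gamma$ has mean within $0.1\kappa h$ of $H(y+z)-H(y)$. Its second moment is at most $e^{s^2}h^2$.

Draw $O(k\ln(11/\kappa)+\ln(2/\zeta))$ groups of $O(e^{s^2}/\kappa^2)$ fresh samples, and use the same samples for all net points. By Chebyshev's and Hoeffding's inequalities and a union bound, with probability at least $1-\zeta/2$ every median of group means is within $0.2\kappa h$ of the corresponding mean.

Let $\hat D(z)$ be the estimate at the net point nearest to $\Pi_{\mathcal V}z$. Its error is at most $(0.3+0.2+0.1+0.2)\kappa h<\kappa h$. ∎

### B.2. Testing a Ball from Its Center

**Lemma B.2.** *For $\eta\le\delta\epsilon/400$, there is a test for $(\theta,\eta)$ with error $\zeta$ that queries only $F(\cdot;\theta)$ and costs at most $C\epsilon^{-C}\exp(10^4\beta\eta^2)\ln^2(6/\zeta)$ queries.*

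*Proof.* We have $h\le\delta/8$. Since $\tau^{-2}\le8(d+2\ln(20/\epsilon))/\delta^2$,
$$3s^2\le3+9600\beta\eta^2+0.12\ln(20/\epsilon).\tag{B.1}$$
If $\rho(\theta,\theta')\le\eta$ and $x$ is not stationary for $\theta'$, then Lemma A.1 and (A.1) give
$$H(y+hv)-H(y)\le-0.9\epsilon h+2\eta\le-0.8\epsilon h\qquad\text{for }\|y-x\|\le\delta/2-h.\tag{B.2}$$
With correct charts, each move of local search decreases $H+P$ by at least $\epsilon h/25$. If the search stops at $\bar z$, then
$$(H+P)(\bar z+z)\ge(H+P)(\bar z)-0.06\epsilon h\qquad\text{for all }\|z\|\le h.\tag{B.3}$$
Let $K\ge3$ and $a$ be as in Algorithm 2.

*Case 1: $h>10^{-5}a\epsilon^3$.* Run local search on $H$ from $x$ for at most $\lceil\delta/(4h)\rceil=O(K\epsilon^{-3})$ moves, with total chart failure probability at most $\zeta$. If all these moves occur, return the last point. The decrease is then at least $\delta\epsilon/100$, as (T1) requires.

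Otherwise, pass. The search has stopped within $\delta/4$ of $x$, where (B.3) with $P=0$ contradicts (B.2). So $x$ is stationary for $\theta'$, which is (T2).

*Case 2: $h\le10^{-5}a\epsilon^3$.* Use Algorithm 2 with the slopes of Algorithm 3. Estimate $\sigma$ by averaging $e^\top\gamma$ over $O(\epsilon^{-3})$ oracle calls at Gaussian perturbations of uniform points of $I$, and clip the result to $[-1,1]$. Choose the sample sizes so that, given $z_0$, this estimate and all charts are correct with probability at least $1-\epsilon/100$. We first work on that event.

The function $H_0(z)=H(z)-\sigma_0e^\top(z-z_0)$ is 3-Lipschitz. Minimizing $-3r+\lambda r^2/2$ over $r$ therefore gives
$$(H+P)(z)\ge H_0(\Pi_Iz)-\frac9{2\lambda}=H_0(\Pi_Iz)-\frac{45h}\epsilon.\tag{B.4}$$
The total possible decrease from $z_0$ is thus at most $3\ell+45h/\epsilon\le6009h/\epsilon^2$. Hence the search stops before its limit. Its final point is within $2\cdot10^5\epsilon^{-3}h\le2a$ of $z_0$, so $\|\bar z-x\|\le\delta/4+2a\le\delta/2-h$.

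Next, $\sigma-0.05\epsilon\le\sigma_0\le\sigma-0.03\epsilon$, and so
$$H_0(z_0+\ell e)-H_0(z_0)\ge0.03\epsilon\ell=60h/\epsilon.$$
Since $(H+P)(\bar z)\le H_0(z_0)$, inequality (B.4) shows that $\Pi_I\bar z\ne z_0+\ell e$. It follows that $e^\top(\bar z-\Pi_I\bar z)\le0$. Therefore the vector
$$g=-\nabla P(\bar z)=\sigma_0e-\lambda(\bar z-\Pi_I\bar z)$$
satisfies
$$g^\top w\ge\|w\|\sigma-0.05\epsilon.\tag{B.5}$$

The gradient of $P$ is $\lambda$-Lipschitz, and $\lambda h^2/2=0.05\epsilon h$. So (B.3) yields
$$H(\bar z+z)-H(\bar z)\ge g^\top z-0.11\epsilon h\qquad\text{for all }\|z\|\le h.$$
Taking $z$ of length $h$ parallel to $g$ shows that $\|g\|\le1+0.11\epsilon<2$, so Algorithm 3 outputs $g$. Taking $z=hv$ and using (B.2) gives $g^\top v\le-0.69\epsilon$.

The output always has norm at most two, which proves (S1). The failure event weakens each of the last bound and (B.5) by at most $0.03\epsilon$ in expectation. In particular, (S3) holds. Finally,
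$$a\|w\|\,\mathbb E\sigma=\frac1\ell\int_0^\ell\big[H(y+aw+te)-H(y+te)\big]dt\ge H(y+aw)-H(y)-\ell,$$
and $\ell/a\le0.02\epsilon$. Together with (B.5), this proves (S2), so Lemma A.2 applies.

Both cases use $O(K\epsilon^{-3})$ charts. Lemma B.1 and (B.1) give the stated cost. ∎

### B.3. Covers and the Upper Bound

The next argument is in the style of Frostman's lemma; compare Howroyd (1995).

**Lemma B.3.** *For every $t>0$, there is a finite cover of $\mathcal U$ by balls $\mathbb B(\theta_i,\eta_i)$, with $\theta_i\in\mathcal U$ and $\eta_i\le\operatorname{diam}\mathcal U$, such that $\sum_ie^{t\eta_i^2/18}\le2\Psi(t)$.*

*Proof.* Let $\nu$ attain the maximum in (1.2). For each $\theta\in\mathcal U$,
$$\frac1{\Psi(t)}\le\int_0^\infty\nu(\mathbb B(\theta,r))\,2tr\,e^{-tr^2}dr.$$
Since $\int_0^\infty2tr\,e^{-tr^2/2}dr=2$, some $r(\theta)>0$ satisfies
$$\nu(\mathbb B(\theta,r(\theta)))\ge\frac{e^{tr(\theta)^2/2}}{2\Psi(t)}.$$
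By compactness, finitely many of these balls cover $\mathcal U$. Select disjoint ones greedily, in order of decreasing radius. Their threefold enlargements cover $\mathcal U$, and disjointness gives $\sum_ie^{tr_i^2/2}\le2\Psi(t)$. Take $\eta_i=\min\{3r_i,\operatorname{diam}\mathcal U\}$. ∎

**Proof of Theorem 3.1(a).** Apply Lemma B.3 with $t=18\cdot10^4\beta$. The cover has at most $2\Psi(t)$ balls, and $\sum_i\exp(10^4\beta\eta_i^2)\le2\Psi(t)$. Use the tests of Lemma B.2 in Lemma A.3. ∎

**Proof of Proposition 3.1.** The uniform measure on the centers of an $\eta$-cover gives $\Psi(t)\le N(\eta)e^{t\eta^2}$. Conversely, the cover in Lemma B.3 has at most $2\Psi(t)$ balls, each with $t\eta_i^2\le18\ln(2\Psi(t))$. ∎

### B.4. Lower Bounds

We use one elementary fact. Suppose $\|x-z\|=r>\delta$. On $\mathbb B(x,\delta)$, every gradient of $2\epsilon\|\cdot-z\|$ has component at least $2\epsilon\sqrt{1-\delta^2/r^2}$ in the direction $x-z$. Hence
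$$\text{every stationary point of }2\epsilon\|\cdot-z\|\text{ lies in }\mathbb B(z,2\delta/\sqrt3).\tag{B.6}$$

Let $v$ be uniform on the unit sphere, independent of $\theta^*$ and of any data. Define
$$A_v(x)=2\epsilon\|x-2\delta v\|,\qquad A_0(x)=2\epsilon\sqrt{\|x\|^2+4\delta^2},$$
$$F(x;\theta)=\max\big\{A_v(x)-\rho(\theta,\theta^*),\ \min\{A_0(x),\ A_v(x)+\rho(\theta,\theta^*)\}\big\}.\tag{B.7}$$
This model is $2\epsilon$-Lipschitz in $x$ and 1-Lipschitz in $\theta$. The true objective is the convex function $A_v$, whose initial gap is $4\delta\epsilon$. Since $A_v^2-A_0^2=-16\epsilon^2\delta\,v^\top x$, we have
$$|A_v(x)-A_0(x)|\le8\delta\epsilon\,|v^\top x|/\|x\|,\tag{B.8}$$
where the right side is read as zero at $x=0$.

At each query, the oracle draws an independent Bernoulli variable $\omega$ with mean $p$, as in Arjevani et al. (2023). It returns
$$A_0+\frac\omega p(F-A_0)\qquad\text{and}\qquad\nabla A_0+\frac\omega p(g-\nabla A_0),\quad g\in\partial_xF.$$
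For $p=20\epsilon^2$, the gradient has second moment at most $4\epsilon^2+16\epsilon^2/p\le1$. The value has variance at most $64\delta^2\epsilon^2/p\le1$. For $p=1$, the oracle is exact.

Consider a *reference run* of a scheme, in which every model query is answered with $(A_0,\nabla A_0)$. Its queries $(x_t,\theta_t)$ and its output are independent of $v$.

If $|A_v(x_t)-A_0(x_t)|<\rho(\theta_t,\theta^*)$, then $F=A_0$ near the query. We combine (B.8) with the spherical tail bound $\mathbb P(|v^\top z|\ge r)\le2e^{-dr^2/2}$ for unit $z$. Conditionally on $\theta^*$ and the reference run, the actual run then differs from it with probability at most
$$2p\sum_{t\le Q}\exp\big(-\beta\rho(\theta_t,\theta^*)^2/128\big).\tag{B.9}$$
By (B.6), no point is stationary for both $A_v$ and $A_{-v}$. The reference run therefore succeeds with probability at most $1/2$.

**Proof of Theorem 3.1(b).** The kernel in (1.2) is continuous and symmetric on a compact set. By the minimax theorem, there is a probability measure $\pi$ on $\mathcal U$ such that
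$$\int e^{-\beta\rho(\bar\theta,\theta^*)^2/512}\,d\pi(\theta^*)\le\frac1{\Psi(\beta/512)}\qquad\text{for all }\bar\theta\in\mathcal U.$$
Draw $\theta^*\sim\pi$. The reference run is independent of $\theta^*$. If $\bar\theta_t$ is a point of $\mathcal U$ nearest to $\theta_t$, then $\rho(\bar\theta_t,\theta^*)\le2\rho(\theta_t,\theta^*)$. By (B.9), the success probability is at most
$$\frac12+\frac{2pQ}{\Psi(\beta/512)}.$$
Thus $Q\ge\Psi(\beta/512)/(12p)$. Take $p=20\epsilon^2$ or $p=1$. ∎

**Proof of Theorem 3.1(c).** Choose $\theta_0,\theta_1\in\mathcal U$ at distance at least $5\delta\epsilon$. With $e_1$ the first coordinate vector, set
$$F(x;\theta)=\big\|2\epsilon x-\min\{\rho(\theta,\theta_0),5\delta\epsilon\}\,e_1\big\|.\tag{B.10}$$
The minimizers for $\theta_0$ and $\theta_1$ are $2.5\delta$ apart, so their stationary sets are disjoint by (B.6). The oracle is the same for both parameters. No scheme succeeds on both with probability above $1/2$. ∎

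## Appendix C. Proof of Theorem 4.1

Write $G=F(\cdot;\theta)$. Evaluate the layers from the inside outward, averaging $B$ fresh samples at each layer. The root-mean-square errors satisfy $r_j\le Lr_{j+1}+\sqrt{V/B}$, with $r_{T+1}=0$. With $\kappa=\epsilon/100$, we therefore obtain an estimate $\hat G(x)$ with root-mean-square error at most $\kappa h/20$ from $O((\epsilon h)^{-2})$ samples.

For $\|z\|\le h$, consider
$$X_z=L_z(u)\big(\hat G(y+\tau u)-\hat G(y)\big),$$
computed with fresh estimates. Its mean is within $\kappa h/10$ of $H(y+z)-G(y)$. Under the measure tilted by $L_z^2$, the vector $u$ has law $N(2z/\tau,I_d)$. Since $\tau\le h$,
$$\mathbb EX_z^2\le2e^{s^2}\big(\tau^2d+4h^2+h^2\big)\le12\,d\,e^{s^2}h^2.$$

Take a $(\kappa h/10)$-net of $\mathbb B(0,h)$ that contains zero and has at most $(21/\kappa)^d$ points. As in Lemma B.1, median-of-means estimates all the corresponding means within $\kappa h/10$, with probability at least $1-\zeta$. It uses $O(d^2e^{s^2}\epsilon^{-3}\ln(2/\zeta))$ shared draws. Subtracting the estimate at zero and rounding to the nearest net point gives a chart.

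Use the test of Case 1 in Lemma B.2 for every ball. Its correctness does not depend on the case condition, and it needs at most $\lceil\delta/(4\tau)\rceil$ charts. Now (B.1) and Lemmas B.3 and A.3 give the upper bound.

For the lower bound, take (B.7) with $p=1$ as one layer and identity maps as the others. ∎

## Appendix D. Proofs for Section 5

### D.1. Upper Bounds in Theorem 5.1

Under Assumption 5.1, projected stochastic gradient descent with steps $1/t$ gives an estimate $\hat\theta\in\Theta$ with $\mathbb E\|\hat\theta-\theta^*\|^2\le4/n$ (Rakhlin et al. 2012, Lemma 1). Put $r=10/\sqrt n$ and $\mathcal U=\Theta\cap\mathbb B(\hat\theta,r)$. Then $\theta^*\in\mathcal U$ with probability at least $0.96$, and the diameter condition holds for $n\ge C(\delta\epsilon)^{-2}$. Our schemes therefore succeed with probability at least $0.96\cdot0.8>2/3$.

We use the Gaussian identity
$$\mathbb E\,e^{-t\|\mu+\varsigma\xi\|^2}=(1+2t\varsigma^2)^{-m/2}\exp\Big(-\frac{t\|\mu\|^2}{1+2t\varsigma^2}\Big),\qquad\xi\sim N(0,I_m).\tag{D.1}$$
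Let $\nu$ be the law of $\Pi_{\mathcal U}[\hat\theta+r\xi/\sqrt m]$, and put $\alpha=2tr^2/m$. Projection does not increase distances to points of $\mathcal U$. Using $e^z\le1+2z$ on $[0,1]$, we obtain
$$\Psi(t)\le\big[(1+\alpha)e^{\alpha/(1+\alpha)}\big]^{m/2}\le(1+3\alpha)^{m/2}.$$
Theorem 3.1(a) now gives (a). For (b), apply Theorem 2.1 with the volume bound $N\le(1+10r/(\epsilon\tau))^m$. For (c), apply Lemmas B.2 and A.3 to the single ball $\mathbb B(\hat\theta,r)$. ∎

### D.2. Lower Bounds in Theorem 5.1

Take $\Theta=\mathbb B(0,1/4)$ and $\varphi(\theta)=\frac12\mathbb E\|\theta-\xi\|^2$, where $\xi$ has mean $\theta^*$ and total variance $1/2$. Assumption 5.1 holds. A learning sample is equivalent to an observation of $\xi$, and we give the scheme all $n$ observations in advance.

For the impossibility statement, use (B.10) with $\theta_0=0$ and $\theta_1=5\delta\epsilon e_1$, and put Gaussian noise in the first coordinate only. The Kullback–Leibler divergence between the two data distributions is $25n\delta^2\epsilon^2$. If $n\delta^2\epsilon^2<2/225$, Pinsker's inequality makes their total variation distance less than $1/3$. Success with probability $2/3$ on both is then impossible.

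For the other bounds, use (B.7) with $p=20\epsilon^2$ and
$$\xi\sim N\big(\theta^*,I_m/(2m)\big),\qquad\theta^*\sim N\big(0,I_m/(1600m)\big).$$
The instance is admissible when $\theta^*\in\Theta$, which has probability at least $0.99$. Otherwise we answer the scheme by the same formulas. A valid scheme thus succeeds with overall probability at least $0.66$.

Given the data and the reference run, $\theta^*$ is Gaussian with covariance $\varsigma^2I_m$, where
$$\varsigma^2=\frac1{1600m+2mn}\ge\frac1{1602mn}.$$
By (B.9) and (D.1),
$$0.66\le\tfrac12+2pQ\,(1+\beta\varsigma^2/64)^{-m/2}.$$
This proves the lower bounds in (a) and (b).

For (c), every query uses the same $\hat\theta$. Markov's inequality, (D.1), and Bernoulli's inequality give
$$\mathbb P\big(\|\hat\theta-\theta^*\|^2\le1/t\big)\le e\,(1+2t\varsigma^2)^{-m/2}\le e\,(1+2tm\varsigma^2)^{-1/2}.$$
This is at most $0.05$ for $t=Cn$. Then (B.9) gives $0.66\le0.55+2pQ\,e^{-\beta/(128Cn)}$, as required. ∎

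### D.3. Proof of Corollary 5.1

Suppose $n\ge C(\delta\epsilon)^{-2}\big[1+(d+\ln(1/\epsilon))(\delta\epsilon)^{2/m}\big]$. With $\eta=\epsilon\tau/5$, the radius in Section D.1 satisfies $r\le(\eta/3)(\delta\epsilon)^{-1/m}$. If $r\le\eta$, one ball of radius $\eta$ covers $\mathcal U$. Otherwise, $(3r/\eta)^m\le1/(\delta\epsilon)$ balls suffice. Theorem 2.1 gives the rate $\tilde O(\delta^{-1}\epsilon^{-3})$.

Conversely, suppose $Q^*(n)\le A\delta^{-1}\epsilon^{-3}$, where $A\ge1$ is polylogarithmic in $1/(\delta\epsilon)$. The lower bounds of Section D.2 hold for every $n\ge1$. They give $n\ge c(\delta\epsilon)^{-2}$ and
$$\big(1+c\beta/(mn)\big)^{m/2}\le Y:=CA/(\delta\epsilon).$$
Therefore
$$c\beta/n\le m(Y^{2/m}-1)\le2Y^{2/m}\ln Y\le2C^2A^2(\delta\epsilon)^{-2/m}\ln Y,$$
which is the claimed necessary condition.

For estimate-then-optimize, the lower bound in (c) gives $n\ge c\beta/\ln Y$. Sufficiency follows from Theorem 2.1 with one ball centered at $\hat\theta$, once $n\ge C(d+\ln(1/\epsilon))/(\delta\epsilon)^2$. ∎
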